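\documentclass[a4paper, 12pt, onecolumn]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\supC}{\mbox{$\sup {\rm C}$}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dn}[1]{^{\downarrow #1}}
\newcommand{\up}[1]{^{\uparrow #1}}
\newenvironment{proofof}[1]{\medskip\noindent\textbf{Proof of #1.} }{\hfill\QED\medskip}

\title{\LARGE \bf On Optimal Rules for a Distributed Computation\\ of Nonconflicting Supervisors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study rules that compute the supervisor of each component of a modular discrete-event system from its own plant, its part of a conditionally decomposable specification, and the coordinator, and that never produce a conflict. We assume full local observation and that all shared events are coordinator events. Allowing arbitrary local languages, we determine all such rules that cannot be made more permissive. If all components use the same rule, these optimal rules correspond to stable systems of maximal intersecting families, which are ultrafilters if the number of components is unknown. The simplest optimal rules prescribe one completion for every coordinator word, and one of them runs in time polynomial in the local and projected generators. Unless P = NP, every polynomial-time optimal rule for an unknown number of components is of this simplest kind. We also determine the optimal rules for a fixed number of components that may use different rules.
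\end{abstract}

\section{Introduction and motivation}
We study how much of the synthesis of supervisors for a modular discrete-event system can be carried out by the components separately. In the theory of Ramadge and Wonham~\cite{RW87}, a supervisor disables controllable events so that the plant stays within a specification and can always complete a task. A plant $G_1\|\cdots\|G_n$ can have exponentially many states, so one would like to compute one supervisor per component without ever composing the components. The obstacle is conflict: supervisors that are nonblocking in isolation can block each other.

Komenda, Masopust and van Schuppen~\cite{KMS} proposed the following computation, building on~\cite{JDEDS,relaxed}. One chooses an alphabet $\Sigma_k$ that contains all shared events and makes the specification $K$ conditionally decomposable, that is, equal to the product of its projections $P_{i+k}(K)$. The coordinator is $G_k=P_k(G_1)\|\cdots\|P_k(G_n)$, and the $i$th supervisor is the supremal controllable sublanguage
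\begin{equation}\label{formula}
  \supC\bigl(P_{i+k}(K),\,L(G_i\|G_k)\bigr).
\end{equation}
This formula uses only the data of one component and of the coordinator, and it is the same for all components. Its supervisors are safe, but they may conflict. Algorithm~1 of~\cite{KMS} repairs this by extending the alphabet until the projections are observers, and then synthesizing another coordinator from the product of all projected supervisors. The repair is a global step, and it may rebuild the monolithic supervisor, cf.\ Section~\ref{sec:example}.

Can (\ref{formula}) be replaced by a formula of the same kind that never needs a repair, and what are the best such formulas? This is the following problem.

\begin{problem}\label{problem}
Fix the languages $L(G_k)$ and $P_k(K)$. Consider the rules that assign a supervisor to the pair $(L(G_i\|G_k),P_{i+k}(K))$ in such a way that the closed loop is safe and nonblocking for every modular system with these two languages. Determine all such rules that cannot be made more permissive. \QEDopen
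\end{problem}

We solve Problem~\ref{problem} for every fixed number of components and for an unknown number (Theorem~\ref{thm:main}). There is no best rule unless $P_k(K)$ is a single word. The simplest optimal rules fix a {\em route}, which is one completion of every coordinator word that all components must keep available. A suitable route gives a polynomial-time local algorithm that needs no observer property, no test for conflict, and no further coordinator (Theorem~\ref{thm:route}). For an unknown number of components, every optimal rule that is not given by a route is coNP-hard to compute (Theorem~\ref{thm:hard}). We also solve the problem for a fixed number of components that may use different rules (Theorem~\ref{thm:indexed}). This explains a gap observed in~\cite{KMS}: for prefix-closed specifications, relaxed conditional controllability describes exactly what can be achieved without breaking the symmetry between the components.

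Many sufficient local conditions for nonblockingness are known. They include observers~\cite{WW96,FW08}, the conditions of~\cite{SMP08}, and restrictions on the form of the model~\cite{Goorden}. The closest work is interface-based supervisory control~\cite{LBLW05,ML15}, where supervisors can be synthesized locally and are maximally permissive subject to given interface conditions~\cite{LDS09}. These works fix a condition, whereas we optimize over all conditions. Maximal decentralized solutions of a single instance are studied in~\cite{OvS00}. Related questions concern the independent refinement of services~\cite{BZ07}, and conventions for independently designed policies that a scheduler combines into one infinite path~\cite{Avni}. We are not aware of an earlier classification of local synthesis rules. Ultrafilters enter it much as they enter Arrow's theorem~\cite{KS72}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:char} characterizes the optimal rules. Section~\ref{sec:comp} deals with their computation. Section~\ref{sec:comparison} admits different rules for different components and compares the results with the relaxed framework. Section~\ref{sec:example} gives an example. All proofs are in the appendix.

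Throughout, each supervisor observes all events of its component and of the coordinator. The classifications range over arbitrary local languages and use Zorn's lemma, while the algorithmic results concern regular languages. Unlike~\cite{KMS}, we do not assume that $\overline K$ is conditionally decomposable, since this is itself a global nonconflict condition. Proposition~\ref{prop:promise} returns to this assumption.

\section{Preliminaries and definitions}\label{sec:prelim}
We use the standard notions of a (deterministic) generator, natural projection and synchronous product~\cite{CL08}. We write $s\le t$ if $s$ is a prefix of $t$, and $[s,t]=\{y\mid s\le y\le t\}$. The prefix closure of $X$ is $\overline X$. Events come from a fixed countable set with infinitely many controllable and infinitely many uncontrollable events. A language $X$ is {\em controllable} with respect to a prefix-closed language $L$ if $su\in\overline X$ whenever $s\in\overline X$, $u$ is uncontrollable and $su\in L$. We abbreviate $P_k$, the projection to $\Sigma_k^*$, to $P$. It is an {\em $X$-observer} if, whenever $s\in\overline X$ and $P(s)\le x\in P(X)$, some $t\in X$ satisfies $s\le t$ and $P(t)=x$.

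Fix regular languages $\emptyset\ne M\subseteq N\subseteq\Sigma_k^*$ with $N$ prefix-closed. They stand for $M=P_k(K)$ and $N=L(G_k)$. Let $M_w=\{x\in M\mid w\le x\}$.

A {\em module} is a pair $\mu=(L,E)$ of languages over a finite alphabet containing $\Sigma_k$ such that
\[
  E\subseteq L=\overline L,\qquad P(L)=N,\qquad P(E)=M.
\]
It is {\em regular} if $L$ and $E$ are. Its events outside $\Sigma_k$ are {\em private}. A {\em system} is a sequence of modules $\mu_i=(L_i,E_i)$, $i=1,\dots,n$, with repetitions allowed. In products, the private events of $\mu_i$ are tagged with $i$, so that only $\Sigma_k$ is shared.

The pairs $(L(G_i\|G_k),P_{i+k}(K))$ in (\ref{formula}) form a system. Conversely, every system has this form, with local plants $L_i$, coordinator language $N$, and specification $K=\|_iE_i$. Indeed, $P_{i+k}(K)=E_i\|M=E_i$ and $L_i\|N=L_i$.

A {\em supervisor} for $(L,E)$ is a prefix-closed language $Z\subseteq L$ that is controllable with respect to $L$. The value $Z=\emptyset$ reports a failure of the synthesis. Supervisors $Z_1,\dots,Z_n$ for a system form a {\em solution} if their {\em closed loop} $\|_iZ_i$ satisfies
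\begin{equation}\label{solution}
  \|_i Z_i=\overline{\|_i(Z_i\cap E_i)}\,.
\end{equation}
Thus every word of the closed loop can be completed, within the closed loop, to a word of $K$. To obtain locally nonblocking marking supervisors, let $Z_i$ mark $Z_i\cap E_i$ and all its words outside $\overline{Z_i\cap E_i}$, as in the proof of \cite[Theorem~1]{KMS}. By (\ref{solution}), the latter words never occur in the closed loop.

\begin{definition}[Rules]
A {\em rule} $F$ assigns a supervisor $F(\mu)$ to every module $\mu$. For $n\ge2$, it is {\em $n$-sound} if $F(\mu_1),\dots,F(\mu_n)$ is a solution for every system of $n$ modules. It is {\em $\infty$-sound} if it is $n$-sound for all $n\ge2$. We write $F\le F'$ if $F(\mu)\subseteq F'(\mu)$ for all $\mu$. An {\em optimal} $n$-sound rule is a maximal one in this order. \QEDopen
\end{definition}

Comparing closed loops gives the same order, because $F(\mu)$ is a projection of the closed loop of the system $\mu,\dots,\mu$.

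The {\em future} of a word $s$ of a prefix-closed language $Z\subseteq L$ is
\[
  \varphi_Z(s)=\{P(t)\mid s\le t\in Z\cap E\}\subseteq M_{P(s)}.
\]
The next lemma is the usual description of conflict by completions, cf.~\cite{MSR06}.

\begin{lemma}\label{lem:future}
Prefix-closed languages $Z_i\subseteq L_i$ satisfy (\ref{solution}) if and only if $\bigcap_i\varphi_{Z_i}(s_i)\ne\emptyset$ for all words $s_i\in Z_i$ with $P(s_1)=\dots=P(s_n)$. \QED
\end{lemma}

Families $\mathcal A_1,\dots,\mathcal A_n$ of sets are {\em cross-intersecting} if $A_1\cap\dots\cap A_n\neq\emptyset$ for all $A_i\in\mathcal A_i$. A family is {\em $n$-wise intersecting} if $n$ copies of it are cross-intersecting, and {\em $\infty$-wise intersecting} if this holds for all $n$. The maximal $\infty$-wise intersecting families of subsets of a set are its {\em ultrafilters}. An ultrafilter that contains a finite union contains one of its terms. It is {\em principal} if it contains a singleton.

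\section{Characterization of optimal rules}\label{sec:char}
By Lemma~\ref{lem:future}, the components need to agree on which futures are acceptable after each coordinator word.

\begin{definition}[Convention]\label{def:conv}
A {\em convention} $\C$ on $M$ assigns to each $w\in\overline M$ a nonempty family $\C_w$ of subsets of $M$ such that $Y\in\C_w$ and $Y\cap M_w\subseteq Y'\subseteq M$ imply $Y'\in\C_w$. For $Y\subseteq M$, let
\[
  Y\dn w=\{x\in Y\cap M_w\mid Y\in\C_y\text{ for all }y\in[w,x]\}.
\]
The convention is {\em stable} if $Y\in\C_w$ implies $Y\dn w\in\C_w$. \QEDopen
\end{definition}

Note that $M_w\in\C_w$. Stability says that an acceptable set remains acceptable if we keep only the completions along which it is acceptable at every step. It resembles the property of idempotent ultrafilters used in the Galvin--Glazer proof of Hindman's theorem~\cite{HS98}.

A supervisor $Z$ {\em obeys} $\C$ if $P(s)\in\overline M$ and $\varphi_Z(s)\in\C_{P(s)}$ for all $s\in Z$. Futures grow with $Z$, so a union of supervisors that obey $\C$ obeys $\C$. Let $F_\C(\mu)$ denote the largest supervisor for $\mu$ that obeys $\C$.

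\begin{theorem}[Characterization]\label{thm:main}
Let $n\in\{2,3,\dots,\infty\}$. The map $\C\mapsto F_\C$ is a bijection from the stable conventions in which every $\C_w$ is a maximal $n$-wise intersecting family of subsets of $M$ onto the optimal $n$-sound rules. Every $n$-sound rule is below an optimal one. \QED
\end{theorem}

The main point is that optimality forces maximality at every single word. Because of stability, adding one set to $\C_w$ may require additions at infinitely many later words, and the proof shows that these can be made consistently.

A sound rule defined only on regular modules extends by the value $\emptyset$, so it too is below one of the rules of Theorem~\ref{thm:main}.

If $M$ is finite, the choices at different words are independent. Let $\Gamma(w)$ consist of the events $a$ with $wa\in\overline M$, together with a symbol {\sf stop} if $w\in M$.

\begin{proposition}[Finite coordinator specification]\label{prop:finite}
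If $M$ is finite, the optimal $n$-sound rules are in bijection with the ways to choose, for each $w\in\overline M$, a maximal $n$-wise intersecting family of subsets of $\Gamma(w)$. \QED
\end{proposition}

\begin{example}
Let $M=\{a,b,c\}$. For $n\ge3$, there are three optimal rules. Each fixes one of the three events and requires every component to keep it reachable until a coordinator event occurs. For $n=2$, there is exactly one more, which requires every component to keep at least two of the three events reachable. \QEDopen
\end{example}

\section{Computation of supervisors}\label{sec:comp}
\subsection{Rules given by routes}
We first consider the conventions that consist of principal ultrafilters.

\begin{definition}[Route]
A {\em route} is a map $r:\overline M\to M$ such that $w\le r(w)$ and $r(y)=r(w)$ for all $y\in[w,r(w)]$. Its convention is $\C_w=\{Y\subseteq M\mid r(w)\in Y\}$, and its rule is denoted by $F_r$. \QEDopen
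\end{definition}

Let $H$ be a trim generator marking $M$. At each state of $H$, choose an outgoing event or, if the state is marked, possibly {\sf stop}, so that following the choices always ends with {\sf stop}. This defines a route, which we call {\em positional} in $H$. Such a route always exists: stop at the marked states, and elsewhere follow a shortest path to a marked state.

\begin{theorem}[Routes]\label{thm:route}
Let $r$ be a route.
\begin{enumerate}
\item For every $n\in\{2,3,\dots,\infty\}$, $F_r$ is an optimal $n$-sound rule. It remains optimal if only regular modules are considered.
\item Let $r$ be positional in a generator $H$ with $m_H$ states. Let $\mu=(L,E)$ be a module over $\Sigma$ given by generators with $m_L$ and $m_E$ states, and put $m=m_L(m_E+1)(m_H+1)$. A generator of $F_r(\mu)$ with at most $m$ states is computable in time $O(m^2|\Sigma|)$. \QED
\end{enumerate}
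\end{theorem}

The bound does not involve the number of components. As for (\ref{formula}), it does not include the cost of computing the projected generators.

For every $x\in M_w$, some route satisfies $r(w)=x$: take any route and redefine it to be $x$ on all prefixes of $x$. Hence there are at least two optimal rules whenever $|M|\ge2$. The same observation shows that the observer property, together with a full projection, amounts to obeying all routes at once, although one route suffices to exclude conflict.

\begin{proposition}[Observers]\label{prop:observer}
For a nonempty supervisor $Z$ for $(L,E)$, the following are equivalent: (i) $Z$ obeys every convention; (ii) $Z$ obeys the convention of every route; (iii) $Z=\overline{Z\cap E}$, $P(Z\cap E)=M$, and $P$ is a $(Z\cap E)$-observer. \QED
\end{proposition}

\subsection{Other optimal rules}
There are regular modules on which every route fails and another optimal rule succeeds.

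\begin{example}\label{ex:nonroute}
Let $M=N=a^*$, $E=(ea)^*$ and $L=\overline E$, where $e$ is private and both events are uncontrollable. The only nonempty supervisor is $L$. If $r$ is a route and $r(\eps)=a^j$, then $r(a^j)=a^j$, which is not in the future of $(ea)^je$. Hence $F_r(L,E)=\emptyset$. Now let $\C_w=\U$ for all $w$, where $\U$ is a nonprincipal ultrafilter on $a^*$. This convention is stable, and all futures of $L$ are cofinite. Hence $F_\C(L,E)=L$. \QEDopen
\end{example}

For an unknown number of components, all such rules are hard to compute.

\begin{theorem}[Hardness]\label{thm:hard}
Fix $M$, $N$, and an optimal $\infty$-sound rule $F$ that is not the rule of a route. It is coNP-hard to decide whether $\overline M\subseteq F(\mu)$ for a regular module $\mu$ given by generators. Hence, unless P = NP, no polynomial-time algorithm computes a generator of $F(\mu)$. \QED
\end{theorem}

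\section{Comparison with the relaxed framework}\label{sec:comparison}
The relaxed framework misses some solutions~\cite[Section~V]{KMS}. To see why, we let the components use their indices. In this section, $n\ge2$ is finite.

An {\em indexed rule} is a tuple $F=(F_1,\dots,F_n)$ of rules. It is {\em sound} if $F_1(\mu_1),\dots,F_n(\mu_n)$ is a solution for every system of $n$ modules. We write $F\preceq F'$ if, for every such system, the closed loop of $F$ is contained in that of $F'$. The two are {\em equivalent} if also $F'\preceq F$. A sound indexed rule is {\em optimal} if it is equivalent to every sound indexed rule above it.

Two things change. The components may follow different conventions. Moreover, an unwanted uncontrollable coordinator event is prevented as soon as one component avoids the states in which its plant allows that event.

\begin{definition}[Agreement]\label{def:agreement}
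An {\em agreement} $\alpha=(T,\rho,\C^1,\dots,\C^n)$ consists of
\begin{itemize}
\item a nonempty language $T$ with $T=\overline{M\cap T}$,
\item a map $\rho$ from $\partial T=\{wu\in N\setminus T\mid w\in T,\ u\in\Sigma_k\text{ uncontrollable}\}$ to $\{1,\dots,n\}$, and
\item stable conventions $\C^1,\dots,\C^n$ on $M\cap T$ that are cross-intersecting at every $w\in T$,
\end{itemize}
subject to two conditions:
\begin{itemize}
\item[(a)] if $w\in T$, $a$ is controllable and $wa\in\overline M$, then $wa\in T$;
\item[(b)] $\C^i_w$ contains every subset of $M\cap T$ that meets $\bigcap_{j\ne i}A_j$ for all choices of $A_j\in\C^j_w$. \QEDopen
\end{itemize}
\end{definition}

Here Definition~\ref{def:conv} is applied with $M\cap T$ in place of $M$. The language $T$ contains the coordinator words that may occur, and $\rho(z)$ is the component responsible for preventing $z$. A supervisor $Z$ {\em obeys $\alpha$ at index $i$} if every $s\in Z$ satisfies the following:
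\begin{itemize}
\item[(O1)] if $P(s)\in T$, then $\varphi_Z(s)\cap T\in\C^i_{P(s)}$;
\item[(O2)] if $P(s)\notin T$, then the shortest prefix $z$ of $P(s)$ outside $T$ lies in $\partial T$, and $\rho(z)\ne i$.
\end{itemize}
Both conditions are preserved by unions. Let $F^\alpha_i(\mu)$ be the largest supervisor for $\mu$ that satisfies them.

\begin{theorem}[Indexed rules]\label{thm:indexed}
The map $\alpha\mapsto F^\alpha$ induces a bijection from the agreements onto the equivalence classes of optimal indexed rules. Every sound indexed rule is below an optimal one. \QED
\end{theorem}

In our notation, $K=\|_iE_i$ is {\em relaxed conditionally controllable}~\cite{KMS} if each $E_i$ is controllable with respect to $L_i$.

\begin{proposition}[Comparison]\label{prop:compare}
The following statements hold.
\begin{enumerate}
\item On modules with prefix-closed $E$, formula (\ref{formula}) is the greatest $n$-sound rule. A prefix-closed specification $K$ is the closed loop of some $n$-sound rule if and only if it is relaxed conditionally controllable.
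\item For every system, $\overline K$ is the closed loop of some optimal indexed rule if and only if it is the closed loop of some solution.
\item An optimal $n$-sound rule, used at all indices, is an optimal indexed rule if and only if $M$ is controllable with respect to $N$. \QED
\end{enumerate}
\end{proposition}

A solution with closed loop $\overline K$ is what Problem~1 of~\cite{KMS} asks for. For prefix-closed specifications, the gap between that problem and the relaxed framework is therefore the gap between indexed rules and a single common rule. The condition in the third statement, controllability of $P_k(K)$ with respect to $L(G_k)$, is the condition of~\cite{JDEDS} that the relaxed framework drops.

Finally, call a system {\em nonconflicting} if $\overline{\|_iE_i}=\|_i\overline{E_i}$. This is the assumption of~\cite{KMS} that $\overline K$ is conditionally decomposable. The rules $F^\alpha$ cannot be improved even under this assumption.

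\begin{proposition}\label{prop:promise}
Let $\alpha$ be an agreement. Let $F$ be an indexed rule that gives, for every nonconflicting system, a solution whose closed loop contains that of $F^\alpha$. Then the two closed loops coincide for every nonconflicting system. \QED
\end{proposition}

\section{Machines with a common batch}\label{sec:example}
Consider $n\ge2$ identical machines that start a batch together (event $g$) and finish it together in one of two ways ($a$ or $b$). Let $\Sigma_k=\{g,a,b\}$. During a batch, a machine may mount a tool that admits only $a$ (private event $p$) or only $b$ (private event $q$). It may remove the tool again (private events $t$, $h$), at the risk of a failure $f$. Its transitions are
\[
 0\xrightarrow{g}1,\quad 1\xrightarrow{a,b}0,\quad 1\xrightarrow{p}2\xrightarrow{a}0,\quad 1\xrightarrow{q}3\xrightarrow{b}0,\quad 2,3\xrightarrow{t}4\xrightarrow{h}1,\quad 4\xrightarrow{f}5,
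\]
with initial state $0$. Only $f$ is uncontrollable, and $E_i$ consists of the words that end in state $0$. Then $M=(ga+gb)^*$. Since a tool can always be removed, the system is nonconflicting, so the assumptions of~\cite{KMS} hold.

Formula (\ref{formula}) disables only $t$, and the closed loop blocks after $gp_1q_2$. An observer projection that keeps $\Sigma_k$ must keep every $p_i$ and $q_i$, because each of them excludes one way to finish the batch. The coordinator for nonconflictingness of~\cite{KMS} is thus the monolithic supervisor. It records which machines have mounted which tool, and it has $2+2(2^n-1)=2^{n+1}$ states.

Now take the route that stops between batches and finishes a running batch with $a$. Its rule disables $t$ and $q$, which gives $n$ supervisors with three states each. A batch can still finish with $b$ if no tool has been mounted. The closed loop is smaller than the monolithic one, but no solution with this $\Sigma_k$ properly contains it. Indeed, a shortest additional word would end either with some $t_i$, which can be followed by $f_i$, or with some $q_i$, which conflicts with $p_j$ in the same batch.

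\section{Conclusion and further discussion}
A computation that uses only local data and never creates a conflict must commit in advance to a convention on how tasks are completed. We have determined the conventions that cannot be weakened. Positional routes give optimal rules that are computable in polynomial time. Optimality is a property of a rule over all systems. On a particular system, an optimal rule may return empty supervisors although a nonempty solution exists, as in Example~\ref{ex:nonroute}.

Theorem~\ref{thm:hard} concerns an unknown number of components, and we do not know which optimal rules are tractable for a fixed number. Rules that are sound only on nonconflicting systems are not classified here. Proposition~\ref{prop:promise} shows only that none of them improves on a rule $F^\alpha$. It would also be interesting to treat partial observations and several levels of coordinators.

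\clearpage
\appendix
This appendix contains the proofs. The operations $Y\dn w$ and $Y\up w$ refer to the convention from which $Y$ is taken, unless stated otherwise. We often use the following consequence of Definition~\ref{def:conv}:
\begin{equation}\label{restrict}
  \text{if } x\in Y\dn w \text{ and } y\in[w,x], \text{ then } Y\in\C_y \text{ and } Y\dn w\cap M_y=Y\dn y.
\end{equation}
Conventions are ordered by inclusion at every word. They are called cross-intersecting if they are so at every word.

\begin{proofof}{Lemma~\ref{lem:future}}
The alphabets of any two modules of a system meet in $\Sigma_k$. Local words are therefore the projections of one global word if and only if they have the same image under $P$. Hence the words $s$ of $\|_iZ_i$ yield exactly the tuples $(s_i)$ of the statement. Applied to continuations, the same fact shows that $s$ extends to a word of $\|_i(Z_i\cap E_i)$ if and only if the $s_i$ extend to words of $Z_i\cap E_i$ with a common image under $P$.
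\end{proofof}

Theorem~\ref{thm:main} needs three lemmas. The first two hold for any nonempty language $M$, regular or not. For a stable convention $\C$, put
\begin{align*}
  Y\up w&=\{x\in M_w\mid x\in Y,\text{ or }Y\in\C_y\text{ for some }y\in[w,x]\},\\
  \C^+_w&=\{Y\subseteq M\mid Y\up w\in\C_w\}.
\end{align*}

\begin{lemma}\label{lem:plus}
If $\C$ is stable, then $\C^+$ is a stable convention containing $\C$. If stable conventions $\C^1,\dots,\C^m$ are cross-intersecting, then so are $(\C^1)^+,\dots,(\C^m)^+$.
\end{lemma}
\begin{proof}
In this proof, the arrows refer to $\C$ or $\C^i$, never to $\C^+$ or $(\C^i)^+$. The set $Y\up w$ depends monotonically on $Y\cap M_w$, and it equals $M_w$ if $Y\in\C_w$. Thus $\C^+$ is a convention containing $\C$. We claim:
\begin{itemize}
\item[($*$)] If $x\in(Y\up w)\dn w$, $y\in[w,x]$, and $Y\notin\C_{y'}$ for all $y'\in[w,y]\setminus\{y\}$, then $Y\in\C^+_y$.
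\end{itemize}
Indeed, $Y\up w\in\C_y$ by the choice of $x$, and $Y\up w\cap M_y=Y\up y$ by the assumption on $y$.

To prove stability, let $Y\in\C^+_w$ and
\[
 Y'=\{x\in Y\cap M_w\mid Y\in\C^+_y\text{ for all }y\in[w,x]\}.
\]
Take $x\in(Y\up w)\dn w$. If no $y\in[w,x]$ has $Y\in\C_y$, then $x\in Y$, and $x\in Y'$ by ($*$). Otherwise, let $y$ be the shortest such word. By ($*$), $Y\in\C^+_{y'}$ for all $y'\in[w,y]$. Hence $Y\dn y\subseteq Y'$, and $Y'\in\C_y$ by stability. In both cases, $x\in(Y')\up w$. So $(Y')\up w$ contains $(Y\up w)\dn w\in\C_w$, which gives $Y'\in\C^+_w$.

For the second statement, let $Y_i\in(\C^i)^+_w$ for all $i$. We show $\bigcap_iY_i\ne\emptyset$, for all $w$ simultaneously, by induction on the size of $J=\{i\mid Y_i\notin\C^i_w\}$. The case $J=\emptyset$ is the assumption. Otherwise, stability and cross-intersection give a word
\[
  x\in\bigcap_{i\notin J}Y_i\dn w\cap\bigcap_{i\in J}(Y_i\up w)\dn w.
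\]
If there are no $i\in J$ and $y\in[w,x]$ with $Y_i\in\C^i_y$, then $x\in\bigcap_iY_i$. Otherwise, take the shortest $y$ for which such an $i$ exists. By ($*$), $Y_i\in(\C^i)^+_y$ for all $i\in J$. Moreover, $Y_i\in\C^i_y$ for all $i\notin J$ and for at least one $i\in J$. The induction hypothesis applies at $y$.
\end{proof}

The next construction is the blocker of a family of sets~\cite{EF70}, taken at every word.

\begin{lemma}\label{lem:blocker}
Let $\C^1,\dots,\C^m$, $m\ge1$, be stable cross-intersecting conventions with $(\C^i)^+=\C^i$ for all $i$. Let $\D_w$ consist of the sets $Y\subseteq M$ that meet $\bigcap_iA_i$ for all choices of $A_i\in\C^i_w$. Then $\D$ is a stable convention.
\end{lemma}
\begin{proof}
We have $M\in\D_w$. It suffices to test sets $A_i\subseteq M_w$, so $\D$ is a convention.

Let $Y\in\D_w$, and let $A_i\in\C^i_w$ be subsets of $M_w$. Let $W$ be the set of prefix-minimal words among those $y\in\overline M$ that satisfy $w\le y$ and $Y\notin\D_y$. The sets $M_y$, $y\in W$, are pairwise disjoint. For each $y\in W$, choose subsets $B_{i,y}\in\C^i_y$ of $M_y$ with $Y\cap\bigcap_iB_{i,y}=\emptyset$. Put
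\[
  A_i'=\Bigl(A_i\setminus\bigcup_{y\in W}M_y\Bigr)\cup\bigcup_{y\in W}B_{i,y}.
\]
Since $A'_i\in\C^i_y$ for all $y\in W$, we have $A_i\subseteq(A'_i)\up w$. Thus $A_i'\in(\C^i)^+_w=\C^i_w$, and there is a word $x\in Y\cap\bigcap_iA_i'$.

If $x\in M_y$ for some $y\in W$, then $x\in Y\cap\bigcap_iB_{i,y}$, which is impossible. Hence $x\in\bigcap_iA_i$, and $Y\in\D_y$ for all $y\in[w,x]$. So the set $Y\dn w$, taken in $\D$, meets $\bigcap_iA_i$.
\end{proof}

The third lemma provides modules that realize a given future. Let $T=\overline{M\cap T}$ be nonempty, and let $\C$ be a stable convention on $M\cap T$ none of whose families contains $\emptyset$. For $w\in T$ and $Y\in\C_w$, define the {\em test module} $\mu(w,Y)=(L,E)$, with controllable private events $c$ and $d$, by
\[
  E=(M\cap T)\cup\{wcv\mid wv\in Y\dn w\}\cup dM,\qquad L=\overline E\cup dN.
\]
The branch that starts with $d$ ensures $P(E)=M$ and $P(L)=N$.

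\begin{lemma}\label{lem:test}
The words of $L$ without $d$ form a supervisor $Z$ with $T\cup\{wc\}\subseteq Z$, $P(Z)=T$, and $\varphi_Z(s)\in\C_{P(s)}$ for all $s\in Z$. In every supervisor for $\mu(w,Y)$ that contains $wc$, the future of $wc$ is a subset of $Y$.
\end{lemma}
\begin{proof}
Only $d$ leads out of $Z$, so $Z$ is controllable. It contains $wc$ because $Y\dn w\in\C_w$ is nonempty. The future of $y\in T$ is $M_y\cap T\in\C_y$. By (\ref{restrict}) and stability, the future of $wcv\in Z$ is $Y\dn{wv}\in\C_{wv}$. The last statement follows from the definition of $E$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:main}}
Let $\mathbb S$ be the set of stable conventions on $M$ all of whose families are $n$-wise intersecting. The set $Y\dn w$ grows with the convention, so $\mathbb S$ is closed under unions of nonempty chains. By Zorn's lemma, every element of $\mathbb S$ is below a maximal one. By Lemma~\ref{lem:future}, $F_\C$ is $n$-sound for every $\C\in\mathbb S$.

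{\em Step 1: the convention of a rule.} Let $F$ be $n$-sound. Let $\C^F_w$ consist of the subsets of $M$ that contain $M_w$, or contain $\varphi_{F(\mu)}(s)$ for some module $\mu$ and some $s\in F(\mu)$ with $P(s)=w$. By Lemma~\ref{lem:future}, these families are $n$-wise intersecting. The same lemma, applied to copies of one module, shows that all futures in $F(\mu)$ are nonempty. Hence $P(F(\mu))\subseteq\overline M$ and $F\le F_{\C^F}$.

The convention $\C^F$ is stable. If $Y\supseteq M_w$, then $Y\dn w=M_w$. Suppose that $Y\supseteq\varphi_{F(\mu)}(s)$ with $P(s)=w$, and let $s\le t\in F(\mu)\cap E$. Every $y\in[w,P(t)]$ is the projection of some $s'\in[s,t]$, and the future of $s'$ is contained in that of $s$. Thus $Y\in\C^F_y$, which shows $\varphi_{F(\mu)}(s)\subseteq Y\dn w$. Hence $\C^F\in\mathbb S$.

{\em Step 2: optimal rules correspond to maximal elements of $\mathbb S$.} By Step~1, every $n$-sound rule is below $F_\C$ for some maximal $\C\in\mathbb S$, and an optimal rule equals this $F_\C$.

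Conversely, let $\C$ be maximal and let $F\ge F_\C$ be $n$-sound. For $Y\in\C_w$, Lemma~\ref{lem:test} with $T=\overline M$ gives $wc\in F(\mu(w,Y))$, and the future of $wc$ is contained in $Y$. Thus $\C\subseteq\C^F$. By maximality, $\C=\C^F$, and so $F\le F_\C$. Hence $F_\C$ is optimal. Taking $F=F_\C$ shows that $F_\C$ determines $\C$.

{\em Step 3: the maximal elements of $\mathbb S$.} If all families of $\C\in\mathbb S$ are maximal, then $\C$ is maximal. Conversely, let $\C$ be maximal in $\mathbb S$. By Lemma~\ref{lem:plus}, $\C^+=\C$.

If $n$ is finite, put $m=n-1$. If $n=\infty$, the supersets of finite intersections of members of $\C_w$ form a convention $\C'$. It is stable, because the set $(\bigcap_jY_j)\dn w$ taken in $\C'$ contains the intersection of the sets $Y_j\dn w$ taken in $\C$. Thus $\C'=\C$, so each $\C_w$ is closed under finite intersections, and we put $m=1$.

Let $\D$ be the stable convention that Lemma~\ref{lem:blocker} gives for $m$ copies of $\C$. In both cases, $Y\in\D_w$ if and only if $\C_w\cup\{Y\}$ is $n$-wise intersecting. It remains to show $\D\subseteq\C$.

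Fix $Y\subseteq M$. For every $v$ with $Y\in\D_v$, let $Y_v$ be the set $Y\dn v$ taken in $\D$, and add all supersets of $Y_v$ to $\C_v$. Call the resulting convention $\C''$. Its families are $n$-wise intersecting, since $Y_v\in\D_v$. To check stability for an added set $B\supseteq Y_v$, let $x\in Y_v$ and $y\in[v,x]$. By (\ref{restrict}), $Y\in\D_y$ and $Y_y\subseteq Y_v\subseteq B$, so $B\in\C''_y$. Hence the set $B\dn v$ taken in $\C''$ contains $Y_v$. Therefore $\C''\in\mathbb S$, and $\C''=\C$ by maximality. Since $Y\supseteq Y_v$, we obtain $Y\in\C_v$ whenever $Y\in\D_v$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:finite}}
For a convention $\C$, let $\Gamma_w(Y)$ consist of the events $a\in\Gamma(w)$ with $Y\in\C_{wa}$, together with {\sf stop} if $w\in Y$. Given maximal $n$-wise intersecting families $\mathcal A_w$ on $\Gamma(w)$, define a convention $\C^{\mathcal A}$ by induction from longer to shorter words: $Y\in\C^{\mathcal A}_w$ if and only if $\Gamma_w(Y)\in\mathcal A_w$. The same induction shows that its families are $n$-wise intersecting, and that $\Gamma_w(Y\dn w)\supseteq\Gamma_w(Y)$ for $Y\in\C^{\mathcal A}_w$. Thus $\C^{\mathcal A}\in\mathbb S$.

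Let $\C\in\mathbb S$. The sets $\Gamma_w(Y)$, $Y\in\C_w$, are $n$-wise intersecting. Indeed, a word of $\bigcap_jY_j\dn w$ either equals $w$ or continues $w$ by an event that lies in every $\Gamma_w(Y_j)$. Extend these sets to a maximal family $\mathcal A_w$. By induction, $\C\subseteq\C^{\mathcal A}$.

Finally, for $A\subseteq\Gamma(w)$, let $Y_A$ be the union of the sets $M_{wa}$, $a\in A$, together with $w$ if ${\sf stop}\in A$. Then $Y_A\in\C^{\mathcal A}_w$ if and only if $A\in\mathcal A_w$. So distinct conventions $\C^{\mathcal A}$ are incomparable, and they are exactly the maximal elements of $\mathbb S$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:route}}
1) The convention of $r$ is stable, since $r(w)\in Y$ implies $r(w)\in Y\dn w$. A principal ultrafilter is a maximal $n$-wise intersecting family for every $n\ge2$, so Theorem~\ref{thm:main} applies.

Now let $F$ be defined on regular modules only, and let it be $n$-sound and above $F_r$ on them. Let $s\in F(\mu)$ and $w=P(s)$. As in Step~1 above, $w\in\overline M$. The test module $\mu(w,\{r(w)\})$, with $T=\overline M$, is regular. Its supervisor under $F$ contains $wc$, whose future is contained in $\{r(w)\}$. Lemma~\ref{lem:future}, applied to $\mu$ and copies of this module, gives $r(w)\in\varphi_{F(\mu)}(s)$. Thus $F(\mu)\subseteq F_r(\mu)$.

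2) Complete $H$ and the generator of $E$ by dump states, and form their product with the generator of $L$. The product generates $L$, and we let it mark $E$. Call a transition {\em chosen} if its event is private or is the event chosen at the current state of $H$. Call a state {\em final} if it is marked and {\sf stop} is chosen at its state of $H$.

Starting with the set $S$ of all states whose $H$-component is not the dump state, repeatedly delete the states $q$ such that
\begin{itemize}
\item an uncontrollable transition leads from $q$ out of $S$, or
\item no path of chosen transitions inside $S$ leads from $q$ to a final state.
\end{itemize}
There are at most $m$ rounds, each of which takes time $O(m|\Sigma|)$. Let $Z$ be the language generated by the remaining states, which is empty if the initial state is deleted.

The language $Z$ is controllable. A path of chosen transitions to a final state extends $s\in Z$ to a word of $Z\cap E$ with projection $r(P(s))$. Hence $Z\subseteq F_r(\mu)$. Conversely, let $S'$ be the set of states reached by the words of $F_r(\mu)$. It is closed under uncontrollable transitions. Every $s\in F_r(\mu)$ extends to a word of $F_r(\mu)\cap E$ with projection $r(P(s))$, which gives a path of chosen transitions inside $S'$ to a final state. So no state of $S'$ is ever deleted, and $F_r(\mu)\subseteq Z$.
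\end{proofof}

\begin{proofof}{Proposition~\ref{prop:observer}}
Since $\varphi_Z(\eps)=P(Z\cap E)$, condition (iii) says that $\varphi_Z(s)=M_{P(s)}\neq\emptyset$ for all $s\in Z$. This implies (i), which implies (ii). Finally, (ii) implies (iii), because every $x\in M_w$ equals $r(w)$ for some route $r$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:hard}}
By Theorem~\ref{thm:main}, $F=F_\C$ for a stable convention of ultrafilters. Suppose that each $\C_w$ contains a singleton $\{r(w)\}$. Then $w\le r(w)$, and stability gives $\{r(w)\}\in\C_y$ for all $y\in[w,r(w)]$. So $r$ is a route and $F=F_r$, contrary to the assumption. Hence some $\U=\C_{w_0}$ is nonprincipal.

Since $M_{w_0}\in\U$ and $\{w_0\}\notin\U$, there is an event $a$ with $M_{w_0a}\in\U$. For every $Y\in\U$, the set $Y\dn{w_0}$ meets $M_{w_0a}$, so $Y\in\C_{w_0a}$. Hence $\C_{w_0a}=\U$. Repeating the argument gives words $w_0,w_1,\dots$ with $|w_l|=|w_0|+l$ and $\C_{w_l}=\U$.

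We reduce from the unsatisfiability of 3-CNF formulas, using the encoding by residues of Stockmeyer and Meyer~\cite{SM73}. An integer encodes the assignment in which the $v$th variable is true if and only if the $v$th prime divides the integer. Let $p_j$ be the product of the primes of the variables in clause $j$, and let $S_j$ be the set of residues modulo $p_j$ that falsify this clause. The numbers $p_j$ are polynomially bounded. Call an integer {\em covered} if, for some $j$, its residue modulo $p_j$ lies in $S_j$. The formula is unsatisfiable if and only if all integers are covered.

The module $\mu=(L,E)$ has an uncontrollable private event $e$. Its controllable private events are $d$, one event $c_j$ for each clause, and one event $\hat a$ for each $a\in\Sigma_k$. Let $R$ be the set of words over $\Sigma_k\cup\{\hat a\mid a\in\Sigma_k\}$ in which every $a\in\Sigma_k$ is immediately preceded by $\hat a$. Put
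\begin{align*}
 E&=M\cup\bigcup_j\{y\,e\,c_j\,t\mid y\in\overline M,\ t\in R,\ yP(t)\in M,\ (|P(t)|\bmod p_j)\in S_j\},\\
 L&=\overline E\cup\overline Me\cup dN.
\end{align*}
Generators of $E$ and $L$ can be built in polynomial time. We show that $\overline M\subseteq F(\mu)$ if and only if all integers are covered.

(Only if) Suppose that $\overline M\subseteq F(\mu)$ and that $i_0$ is not covered. Let $\lambda=\prod_jp_j$. For some residue $z$, the set $A=\{x\in M\mid |x|\equiv z\pmod\lambda\}$ belongs to $\U$. Choose $l$ with $z-|w_l|\equiv i_0\pmod\lambda$. By controllability, $w_le\in F(\mu)$, so the future of $w_le$ belongs to $\C_{w_l}=\U$. For every $x$ in this future, $|x|-|w_l|$ is covered. The future is thus disjoint from $A$, a contradiction.

(If) Let $y\in\overline M$. The finitely many sets $\{x\in M_y\mid ((|x|-|y|)\bmod p_j)\in S_j\}$ cover $M_y$. Hence one of them belongs to $\C_y$. Denote it by $Y_y$ and its index by $j(y)$, and let $T_y$ be the prefix closure of $Y_y\dn y$. Let $Z$ consist of $\overline M$, $\overline Me$, and all words $y\,e\,c_{j(y)}\,t$ with $y\in\overline M$ and $t\in R$ such that
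\[
  yP(t')a\in T_y\quad\text{for every prefix $t'\hat a$ of $t$}.
\]
The language $Z$ is prefix-closed.

Consider a word $s=y\,e\,c_{j(y)}\,t$ of $Z$. Its projection $y'=yP(t)$ lies in $T_y$. By appending pairs $\hat aa$, we can extend $s$ to a word of $Z\cap E$ with any prescribed projection in $Y_y\dn y\cap M_{y'}$. By (\ref{restrict}) and stability, this set belongs to $\C_{y'}$. Likewise, the futures of $y$ and $ye$ contain $Y_y\dn y\in\C_y$. Thus $Z\subseteq\overline E$, and all futures of $Z$ are acceptable.

The language $Z$ is also controllable. After $y\in\overline M$, it allows $e$ and all coordinator events that $L$ allows. After $ye$, the plant allows only the controllable events $c_j$. After $y\,e\,c_{j(y)}\,t$, the plant allows $a\in\Sigma_k$ only if $t$ ends with $\hat a$, and then $Z$ allows $a$ as well. So $Z$ obeys $\C$, and $\overline M\subseteq Z\subseteq F(\mu)$.

The last statement of the theorem follows because inclusion between languages of deterministic generators is decidable in polynomial time.
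\end{proofof}

\begin{proofof}{Theorem~\ref{thm:indexed}}
Call $\alpha$ a {\em pre-agreement} if it satisfies Definition~\ref{def:agreement} except possibly (a) and (b). Then $F^\alpha$ is sound. Indeed, let words $s_i\in F^\alpha_i(\mu_i)$ have a common projection $w$. Condition (O2) cannot hold at all indices, so $w\in T$. Now (O1) and Lemma~\ref{lem:future} apply. In particular, every closed loop of $F^\alpha$ projects into $T$.

{\em Step 1: every sound $F$ is below the rule of a pre-agreement.} If all closed loops of $F$ are empty, take $T=\overline M$, any $\rho$, and $\C^i_w=\{Y\mid M_w\subseteq Y\subseteq M\}$. Otherwise, let
\[
  T=\bigcap_i\bigcup_\mu P(F_i(\mu)).
\]
This language is nonempty and prefix-closed. If words $s_i\in F_i(\mu_i)$ have a common projection, then their futures have a common word by Lemma~\ref{lem:future}, and this word lies in $M\cap T$. Hence $T=\overline{M\cap T}$.

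Let $\C^i_w$ consist of the supersets, within $M\cap T$, of the sets $\varphi_{F_i(\mu)}(s)\cap T$ with $s\in F_i(\mu)$ and $P(s)=w$. We have just seen that these conventions are cross-intersecting. They are stable by the argument of Step~1 of the proof of Theorem~\ref{thm:main}. For $z\in\partial T$, let $\rho(z)$ be an index $i$ such that $z\notin P(F_i(\mu))$ for all $\mu$. This defines a pre-agreement $\alpha$.

Remove from $F_i(\mu)$ the words whose projection first leaves $T$ by a controllable event. The result is a supervisor that obeys $\alpha$ at index $i$. The closed loops of $F$ project into $T$, so the removal does not change them. Thus $F\preceq F^\alpha$.

{\em Step 2: the rule of a pre-agreement is below the rule of an agreement.} Call a word of $\overline M$ {\em new} if it first leaves $T$ by a controllable event, and let $T'$ be $T$ together with the new words. All extensions of a new word within $\overline M$ are new. Hence $T'=\overline{M\cap T'}$, the language $T'$ satisfies (a), and $\partial T\subseteq\partial T'$. Extend $\rho$ arbitrarily to $\partial T'$.

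For $w\in T$, let the $i$th family consist of the sets $Y\subseteq M\cap T'$ with $Y\cap T\in\C^i_w$. For a new word $w$, let it consist of the sets $Y\subseteq M\cap T'$ that contain $M_w$. These conventions are stable and cross-intersecting. By (O2), a supervisor that obeys $\alpha$ has no word whose projection is new, so it also obeys the enlarged pre-agreement.

By Zorn's lemma, enlarge the conventions further to a maximal tuple of stable cross-intersecting conventions on $M\cap T'$, again denoted by $\C^1,\dots,\C^n$. By Lemma~\ref{lem:plus}, $(\C^j)^+=\C^j$ for all $j$. Lemma~\ref{lem:blocker}, applied to the conventions $\C^j$ with $j\ne i$, gives a stable convention $\D\supseteq\C^i$ that is cross-intersecting with them. By maximality, $\D=\C^i$, which is condition (b).

{\em Step 3: if $\alpha$ and $\beta$ are agreements with $F^\alpha\preceq F^\beta$, then $\alpha=\beta$.} Let $\alpha=(T,\rho,\C^1,\dots,\C^n)$ and $\beta=(T',\rho',\D^1,\dots,\D^n)$. We use the test modules for $T$. Let $\mu^0=\mu(\eps,M\cap T)$. For $z=wu\in\partial T$, let $\mu^z$ be $\mu(w,M\cap T)$ with the word $wcu$ added to the plant.

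By Lemma~\ref{lem:test}, $T\subseteq F^\alpha_i(\mu^0)$ for all $i$. So the closed loop of $F^\alpha$ for the system $\mu^0,\dots,\mu^0$ contains $T$, which gives $T\subseteq T'$. By placing $\mu^0$ at all indices other than $i$, we also see that
\begin{equation}\label{transfer}
  w\in T\text{ and }wc\in F^\alpha_i(\mu)\quad\text{imply}\quad wc\in F^\beta_i(\mu).
\end{equation}

Let $z=wu\in\partial T$ and $j\ne\rho(z)$. The words of the plant of $\mu^z$ without $d$ form a supervisor that obeys $\alpha$ at index $j$. By (\ref{transfer}) and controllability, $wcu\in F_j^\beta(\mu^z)$. The future of this word is empty, so (O1) gives $z\notin T'$, and (O2) gives $\rho'(z)\ne j$. As this holds for all $j\neq\rho(z)$, we have $\rho'(z)=\rho(z)$. By (a), a shortest word of $T'\setminus T$ would lie in $\partial T$, which we have just excluded. Hence $T'=T$ and $\rho'=\rho$.

For $Y\in\C^i_w$, Lemma~\ref{lem:test} and (\ref{transfer}) give $wc\in F^\beta_i(\mu(w,Y))$, and the future of $wc$ is contained in $Y$. Thus $\C^i\subseteq\D^i$ for all $i$. Since the $\D^i$ are cross-intersecting, condition (b) for $\alpha$ gives equality.

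By Steps 1 and 2, every sound indexed rule is below $F^\beta$ for some agreement $\beta$, so every optimal one is equivalent to such a rule. If $F^\alpha\preceq F$ for a sound $F$, then $F\preceq F^\beta$ for some agreement $\beta$, and $\beta=\alpha$ by Step~3. Thus $F^\alpha$ is optimal. Step~3 also gives injectivity.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:compare}}
1) Let $E$ be prefix-closed. Then so is $M$, and $r(w)=w$ is a route. Every supervisor contained in $E$ obeys its convention. For an $n$-sound rule $F$, all futures are nonempty, so $F(L,E)\subseteq\overline E=E$. Hence $F(L,E)\subseteq\supC(E,L)=F_r(L,E)$. If the closed loop of $F$ is $K$, then $E_i=P_{i+k}(K)\subseteq F(\mu_i)\subseteq E_i$, so each $E_i$ is controllable. Conversely, if each $E_i$ is controllable, then the closed loop of $F_r$ is $K$.

2) Let $Z_1,\dots,Z_n$ be a solution for $\mu_1,\dots,\mu_n$ with closed loop $\overline K$. Put $F_i(\mu_i)=Z_i$, and $F_i(\mu)=\emptyset$ for $\mu\ne\mu_i$. This indexed rule is sound, so it is below an optimal one. The closed loop of the latter contains $\overline K$, and equals it by soundness. The converse is immediate.

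3) Let $F_\C$ be an optimal $n$-sound rule and $T=\overline M$. By Theorem~\ref{thm:main}, $\alpha=(T,\rho,\C,\dots,\C)$ is an agreement for every $\rho$, and $F_\C(\mu)\subseteq F^\alpha_i(\mu)$ for all $i$ and $\mu$. If $M$ is controllable with respect to $N$, then $\partial T=\emptyset$, and equality holds. Otherwise, take $z=wu\in\partial T$. Place $\mu^z$ at an index $j\ne\rho(z)$ and $\mu^0$ at all other indices. The closed loop of $F^\alpha$ contains $wc$. However, $wc\notin F_\C(\mu^z)$, because $u$ is uncontrollable and $P(wcu)\notin\overline M$. So $F^\alpha$ is strictly better.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:promise}}
We pad each module $(L,E)$ of the form $\mu^0$, $\mu^z$ or $\mu(w,Y)$ with a controllable private event $h$ and an uncontrollable private event $f$. For each word $s$ of the original language $\overline E$, add to $E$ all words $shv$ with $v\in\Sigma_k^*$ and $P(s)v\in M$. Add their prefixes and the word $shf$ to $L$.

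In a padded module, $\varphi_{\overline E}(s)=M_{P(s)}$ for all $s\in\overline E$. By Lemma~\ref{lem:future}, every system with at least $n-1$ padded modules is therefore nonconflicting. The supervisors used in Step~3 of the proof of Theorem~\ref{thm:indexed} still obey $\alpha$, so (\ref{transfer}) holds for padded modules with $F$ in place of $F^\beta$. Moreover, a padded module never executes $h$ in the closed loop of a solution, since $f$ could follow.

Let $\mu$ be any module and $s\in F_i(\mu)$. Suppose first that $w=P(s)\in T$, and let $A_j\in\C^j_w$ for $j\ne i$. Place $\mu$ at index $i$ and the padded module $\mu(w,A_j)$ at each index $j\neq i$. The closed loop of $F$ contains a word whose local projections are $s$ at $i$ and $wc$ elsewhere. This word has a completion, which does not use $h$. So the future of $s$ meets $\bigcap_{j\ne i}A_j$, and (b) gives (O1).

Suppose next that $P(s)=z=wu\in\partial T$ and $\rho(z)=i$. Place the padded module $\mu^z$ at all indices $j\ne i$. Their supervisors contain $wc$, and hence $wcu$, whose future is empty. This contradicts Lemma~\ref{lem:future}.

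Consequently, $F_i(\mu)$ obeys $\alpha$ at index $i$ once we remove the words whose projection first leaves $T$ by a controllable event. By (a), the projections of these words lie outside $\overline M$, so the words do not occur in the closed loop of any solution. For every nonconflicting system, the closed loop of $F$ is thus contained in that of $F^\alpha$.
\end{proofof}

\begin{thebibliography}{99}

\bibitem{Avni}
G.~Avni, T.A. Henzinger, K.~Mallik, S.~Sadhukhan, and K.S. Thejaswini.
\newblock Decoupled planning for multiple omega-regular objectives.
\newblock arXiv:2605.13185, 2026.

\bibitem{BZ07}
M.~Bravetti and G.~Zavattaro.
\newblock Contract based multi-party service composition.
\newblock In {\em Proc. of FSEN}, pages 207--222, 2007.

\bibitem{CL08}
C.G. Cassandras and S.~Lafortune.
\newblock {\em Introduction to Discrete Event Systems}.
\newblock Springer, second edition, 2008.

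\bibitem{EF70}
J.~Edmonds and D.R. Fulkerson.
\newblock Bottleneck extrema.
\newblock {\em J. Combin. Theory}, 8:299--306, 1970.

\bibitem{FW08}
L.~Feng and W.M. Wonham.
\newblock Supervisory control architecture for discrete-event systems.
\newblock {\em IEEE Trans. Automat. Contr.}, 53(6):1449--1461, 2008.

\bibitem{Goorden}
M.~Goorden, J.~van~de Mortel-Fronczak, M.~Reniers, M.~Fabian, W.~Fokkink, and J.~Rooda.
\newblock Model properties for efficient synthesis of nonblocking modular supervisors.
\newblock arXiv:2007.05795, 2020.

\bibitem{HS98}
N.~Hindman and D.~Strauss.
\newblock {\em Algebra in the Stone--\v{C}ech Compactification}.
\newblock de Gruyter, 1998.

\bibitem{KS72}
A.P. Kirman and D.~Sondermann.
\newblock Arrow's theorem, many agents, and invisible dictators.
\newblock {\em J. Econom. Theory}, 5(2):267--277, 1972.

\bibitem{JDEDS}
J.~Komenda, T.~Masopust, and J.H. van Schuppen.
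\newblock Coordination control of discrete-event systems revisited.
\newblock {\em Discrete Event Dyn. Syst.}, 25:65--94, 2015.

\bibitem{relaxed}
J.~Komenda, T.~Masopust, and J.H. van Schuppen.
\newblock A relaxed framework for coordination control of discrete-event systems.
\newblock arXiv:1501.07859, 2015.

\bibitem{KMS}
J.~Komenda, T.~Masopust, and J.H. van Schuppen.
\newblock On a distributed computation of supervisors in modular supervisory control.
\newblock arXiv:1609.01458, 2016.

\bibitem{LBLW05}
R.J. Leduc, B.A. Brandin, M.~Lawford, and W.M. Wonham.
\newblock Hierarchical interface-based supervisory control, Part I: Serial case.
\newblock {\em IEEE Trans. Automat. Contr.}, 50(9):1322--1335, 2005.

\bibitem{LDS09}
R.J. Leduc, P.~Dai, and R.~Song.
\newblock Synthesis method for hierarchical interface-based supervisory control.
\newblock {\em IEEE Trans. Automat. Contr.}, 54(7):1548--1560, 2009.

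\bibitem{ML15}
R.~Malik and R.~Leduc.
\newblock Hierarchical modelling of manufacturing systems using discrete event systems and the conflict preorder.
\newblock {\em Discrete Event Dyn. Syst.}, 25:177--201, 2015.

\bibitem{MSR06}
R.~Malik, D.~Streader, and S.~Reeves.
\newblock Conflicts and fair testing.
\newblock {\em Internat. J. Found. Comput. Sci.}, 17(4):797--813, 2006.

\bibitem{OvS00}
A.~Overkamp and J.H. van Schuppen.
\newblock Maximal solutions in decentralized supervisory control.
\newblock {\em SIAM J. Control Optim.}, 39(2):492--511, 2000.

\bibitem{RW87}
P.J. Ramadge and W.M. Wonham.
\newblock Supervisory control of a class of discrete event processes.
\newblock {\em SIAM J. Control Optim.}, 25(1):206--230, 1987.

\bibitem{SMP08}
K.~Schmidt, T.~Moor, and S.~Perk.
\newblock Nonblocking hierarchical control of decentralized discrete event systems.
\newblock {\em IEEE Trans. Automat. Contr.}, 53(10):2252--2265, 2008.

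\bibitem{SM73}
L.J. Stockmeyer and A.R. Meyer.
\newblock Word problems requiring exponential time.
\newblock In {\em Proc. of STOC}, pages 1--9, 1973.

\bibitem{WW96}
K.C. Wong and W.M. Wonham.
\newblock Hierarchical control of discrete-event systems.
\newblock {\em Discrete Event Dyn. Syst.}, 6(3):241--273, 1996.

\end{thebibliography}
\end{document}
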